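\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Err}{\mathcal{E}_n}
\newcommand{\Errb}{\mathcal{E}^{\mathrm{b}}_n}
\newcommand{\Fid}{\mathfrak{F}}
\newcommand{\nf}{\mathfrak{n}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\Ug}{\mathtt{U}}
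\newcommand{\Vg}{\mathtt{V}}
\newcommand{\Wg}{\mathtt{W}}
\newcommand{\Ig}{\mathtt{I}}
\newcommand{\Xg}{\mathtt{X}}
\newcommand{\Yg}{\mathtt{Y}}
\newcommand{\Zg}{\mathtt{Z}}
\newcommand{\ft}{\widetilde{f}^{R}_{n,\theta}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Real}{Re}

\title[Noisy QNNs without an error floor]{Universal Approximation without an Error Floor\\ for Noisy Quantum Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gonon, Jacquier and Mordarski bounded the error of a noisy quantum neural network with $n$ accuracy blocks by $L^1[\widehat f]/\sqrt n$ plus noise terms that do not decay in~$n$, and they removed these terms for depolarising noise. We remove them for general CPTP noise, with the same circuit and no post-processing. If the squared fidelity is at least $(1+\eta)/2$, then suitable parameters and output scale give an error of at most $8\sqrt2\,\eta^{-2}L^1[\widehat f]/\sqrt n$. Both the threshold $1/2$ and the rate are optimal. This follows from a theorem for arbitrary channels, in which the fidelity is replaced by the range of the output and the populations of the blocks. We also find the exact order of the worst-case error under independent single-qubit noise. Amplitude damping of strength~$\lambda$ lowers the exponent from $1/2$ to half the binary entropy of $(1+\lambda)/2$.
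\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A universal approximation theorem says that the error of a model can be made arbitrarily small by enlarging the model. For a noisy quantum circuit, the simplest way to bound the error is to add the distance between the noisy and the ideal circuit to a noiseless bound. This leaves an \emph{error floor}, that is, a term which does not decrease as the circuit grows. We determine here when such a floor is really present, and how fast the error decays when it is not.

Universality of noiseless quantum neural networks (QNNs) goes back to~\cite{PS,SSM}, and rates are known for Fourier-integrable~\cite{GJ,GMO} and periodic~\cite{NST} functions, among others. In particular, Gonon and Jacquier~\cite[Theorem~II.4]{GJ} obtained the $L^2(\mu)$ error $L^1[\widehat f]/\sqrt n$ from a circuit with $n$ blocks on $\nf=\lceil\log_2(4n)\rceil$ qubits. The closest work to ours is that of Gonon, Jacquier and Mordarski~\cite{GJM}, who place a noise channel after each of the two layers of this circuit. Let $\ft$ be the noisy output, with output scale $R\geqslant L^1[\widehat f]$. For arbitrary channels, \cite[Theorem~3.7]{GJM} provides parameters~$\theta$ with
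\begin{equation}\label{eq:old}
\big\|f-\ft\big\|_{L^2(\mu)}\leqslant\frac{L^1[\widehat f]}{\sqrt n}+2R\left(\int_{\RR^d}\big(1-\Fid(\theta,x)\big)\mu(\D x)\right)^{1/2},
\end{equation}
where $\Fid(\theta,x)$ is the squared fidelity between the ideal and the noisy state. For depolarising noise with readout error, their main bound~\cite[Proposition~3.24]{GJM} has a systematic, an offset and a readout term in place of the fidelity term. In that special case the noisy output is an affine function of the ideal one. They use this to remove the floor, either by post-processing or, when $n$ is a power of two, by changing the parameters~\cite[Theorem~3.16, Corollaries~3.25 and~3.26]{GJM}. General channels admit no such identity, and non-unital noise is listed as an open problem in~\cite[Section~5]{GJM}. We therefore ask:

\begin{center}
\textit{Under which channels does the error of the noisy QNN tend to zero, and at what rate?}
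\end{center}

Related work suggests that parameters can absorb part of the noise. The resilience of variational algorithms is studied in~\cite{SKCC,FFMDR}, and the breaking of parameter symmetries by noise in~\cite{FCARC}. The effect of specific channels on the Fourier coefficients of a circuit is analysed in~\cite{Franz,RSG}, and~\cite{RSG} measures expressivity by the range of the output. These works do not give approximation rates.

\paragraph{Contributions.}
We keep the circuit, the noise model and the function class of~\cite{GJM}.
\begin{enumerate}
\item[(i)] \emph{Approximation under arbitrary CPTP noise} (Theorem~\ref{thm:main}). Suppose that blocks of population at most~$\tau$ can move the output between $-R\kappa$ and $R\kappa$. Then every $f$ with $L^1[\widehat f]\leqslant R\kappa/50$ is approximated within $R\sqrt{10\tau}$. Without noise, $\tau=1/n$.
\item[(ii)] \emph{A fidelity threshold} (Theorem~\ref{thm:fidelity} and Corollary~\ref{cor:floor}). If the squared fidelity stays above a constant larger than $1/2$, the rate $n^{-1/2}$ holds with no floor once $R$ is large enough. This fails at $1/2$. For smaller~$R$ we compute the worst-case floor exactly.
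\item[(iii)] \emph{Lower bounds} (Theorems~\ref{thm:lower} and~\ref{thm:additive}, Corollary~\ref{cor:depol}). A range condition as in~(i) is necessary, and no noise allows a rate better than $n^{-1/2}$. For depolarising noise, we replace the three noise terms of~\cite{GJM} by one term that is optimal in the worst case.
\item[(iv)] \emph{Non-unital noise} (Theorem~\ref{thm:local}). For independent single-qubit channels we determine the worst-case error up to constant factors. Its exponent is half an entropy, and under amplitude damping it is strictly below $1/2$.
\end{enumerate}
As in~\cite{GJ}, the parameters are found by the sampling argument of Maurey, Jones and Barron~\cite{Pisier,Jones,Barron}. The difficulty is that general noise makes different blocks interfere, so the output is a quadratic form in the blocks and no longer a sum over them. We bound the variance of this form and prescribe its mean by solving a quadratic equation in a Banach algebra.

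\medskip
\noindent\textbf{Scope and limitations.}
The two channels do not depend on the parameters or on the input, so general gate-by-gate noise inside the parameterised layer is not covered. Our parameters depend on the noise, and we prove their existence without analysing training. Outputs are exact expectations. Estimating them from $N$ shots adds a root-mean-square error of at most $R/\sqrt N$, which is why we keep track of~$R$. The lower bounds are worst-case over $f$ and~$\mu$. Our constants are not optimised, and~\eqref{eq:old} can be the smaller bound for weak noise and small~$n$.

\medskip
\noindent\textbf{Outline.}
Section~\ref{sec:setting} describes the model and analyses its output under random parameters. Section~\ref{sec:upper} proves the approximation theorems. Section~\ref{sec:lower} contains the lower bounds and treats depolarising and single-qubit noise.

\paragraph{Main result at a glance.}
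Let the noise be any pair of channels with $\Fid(\theta,x)\geqslant\frac{1+\eta}{2}$ for all $(\theta,x)$, where $\eta>0$. Let $f$ be continuous and integrable with $L^1[\widehat f]\leqslant B$, and take $R=2B/\eta$. For every probability measure~$\mu$, some parameters~$\theta$ achieve
\[
\left(\int_{\RR^d}\big|f(x)-\ft(x)\big|^2\mu(\D x)\right)^{1/2}\leqslant\frac{8\sqrt2}{\eta^2}\,\frac{B}{\sqrt n}.
\]

\section{Noisy quantum neural networks with random parameters}\label{sec:setting}

\subsection{Notations and background}

We write $[n]:=\{0,\dots,n-1\}$, and $\mu$ is a probability measure on~$\RR^d$. For $B>0$, the class $\Ff_B$ consists of the continuous integrable $f:\RR^d\to\RR$ with
\[
L^1[\widehat f]:=\int_{\RR^d}|\widehat f(\xi)|\D\xi\leqslant B,
\qquad\text{where }\widehat f(\xi):=\int_{\RR^d}\E^{-2\I\pi x\cdot\xi}f(x)\D x .
\]
The expectation functions of~\cite[Proposition~2.2]{GJM} belong to these classes.

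Let $\Aa$ be the Fourier--Stieltjes algebra. Its elements are the functions $g(x)=\int\E^{\I\omega\cdot x}M(\D\omega)$, with $M$ a finite complex measure, and its norm is $\|g\|_{\Aa}:=|M|(\RR^d)$. It is a Banach algebra under pointwise multiplication, with $\|1\|_{\Aa}=1$ and $\sup|g|\leqslant\|g\|_{\Aa}$. Its real-valued elements form a closed real subalgebra~$\Aa_{\RR}$. By Fourier inversion, every $f\in\Ff_B$ lies in $\Aa_{\RR}$ and $\|f\|_{\Aa}=L^1[\widehat f]$.

\subsection{Noisy quantum circuit}

Let $n\in\NN$ and $\nf:=\lceil\log_2(4n)\rceil$. The circuit of~\cite{GJ} acts on $\nf-2$ control qubits and two target qubits. The projector onto block~$k$ is $P_k:=\proj k\otimes\Ig\otimes\Ig$, and the blocks $k\geqslant n$ are padding. With $\Xg,\Yg,\Zg$ the Pauli matrices, set
\[
\Wg(b,\gamma):=\sum_{k\in[n]}\proj k\otimes\E^{\I b_k\Xg/2}\otimes\E^{-\I\gamma_k\Yg/2}+\sum_{k\geqslant n}P_k,
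\qquad b\in\RR^n,\ \gamma\in[0,2\pi]^n .
\]
For $\theta=(a_k,b_k,\gamma_k)_{k\in[n]}\in\Theta:=(\RR^d\times\RR\times[0,2\pi])^n$, the parameterised layer is $\Ug=\Ug(\theta,x):=\Wg((b_k+a_k\cdot x)_k,\gamma)$. It acts on the state $\ket{\psi_1}:=n^{-1/2}\sum_{k\in[n]}\ket{4k}$ prepared by the first layer~$\Vg$, and we put $\ket{\psi_2}:=\Ug\ket{\psi_1}$. One measures the odd-parity projector $\Pi:=\sum_{k\in[n]}(\proj{4k+1}+\proj{4k+2})$. The noiseless output is~\cite[Proposition~VI.1]{GJ}
\begin{equation}\label{eq:ideal}
f^R_{n,\theta}(x):=R\big(1-2\langle\psi_2|\Pi|\psi_2\rangle\big)=\frac Rn\sum_{k\in[n]}\cos(\gamma_k)\cos(b_k+a_k\cdot x).
\end{equation}

Following~\cite[Section~3.2]{GJM}, the noise is a pair $(\Psi_{\Vg},\Psi_{\Ug})$ of completely positive trace-preserving (CPTP) maps, and
\[
\widetilde\rho_2:=\Psi_{\Ug}\big(\Ug\,\Psi_{\Vg}(\proj{\psi_1})\,\Ug^\dagger\big),\qquad
\ft(x):=R\big(1-2\Tr[\Pi\widetilde\rho_2]\big),\qquad
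\Fid(\theta,x):=\langle\psi_2|\widetilde\rho_2|\psi_2\rangle .
\]
Readout bit flips can be included in~$\Psi_{\Ug}$. Define the state $\sigma:=\Psi_{\Vg}(\proj{\psi_1})$ and the observable $O:=\Psi_{\Ug}^*(\Ig-2\Pi)$. The adjoint $\Psi_{\Ug}^*$ is positive and unital, so $-\Ig\leqslant O\leqslant\Ig$. Then
\begin{equation}\label{eq:G}
\ft(x)=R\,G\big((b_k+a_k\cdot x)_k,\gamma\big),
\qquad G(b,\gamma):=\Tr\big[O\,\Wg(b,\gamma)\,\sigma\,\Wg(b,\gamma)^\dagger\big].
\end{equation}
The \emph{population} of block~$k$ is $p_k:=\Tr[P_k\sigma]$. For non-empty $S\subseteq[n]$ we put $\tau(S):=\max_{k\in S}p_k$.

For given noise, the worst-case errors without and with a free output bias are
\[
\Err(B,R):=\sup_{\mu}\sup_{f\in\Ff_B}\inf_{\theta\in\Theta}\big\|f-\ft\big\|_{L^2(\mu)},\qquad
\Errb(B,R):=\sup_{\mu}\sup_{f\in\Ff_B}\inf_{\theta\in\Theta,\,\beta\in\RR}\big\|f-\ft-\beta\big\|_{L^2(\mu)} .
\]
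Clearly $\Errb\leqslant\Err$.

\subsection{Structure of the noisy output}

With $\Wg_k:=P_k\Wg$, we have
\begin{equation}\label{eq:expand}
G=\sum_k\Tr\big[O\Wg_k\sigma\Wg_k^\dagger\big]+2\sum_{j<k}\Real\Tr\big[O\Wg_j\sigma\Wg_k^\dagger\big].
\end{equation}
For $k\in[n]$, the operator $\Wg_k$ depends only on $(b_k,\gamma_k)$, and it is real-linear in $\E^{\I b_k/2}$ because $\E^{\I b_k\Xg/2}=\cos(b_k/2)\Ig+\I\sin(b_k/2)\Xg$. The $k$-th diagonal term is therefore a real quadratic form in $(\cos(b_k/2),\sin(b_k/2))$, and can be written as
\begin{equation}\label{eq:diag}
\Tr\big[O\Wg_k\sigma\Wg_k^\dagger\big]=c_k(\gamma_k)+r_k(\gamma_k)\cos\big(b_k-\phi_k(\gamma_k)\big),
\end{equation}
with $r_k\geqslant0$ continuous.

By \emph{frozen data} for $S\subseteq[n]$ we mean a choice of $\gamma\in[0,2\pi]^n$ and of the phases $b_k$ for $k\in[n]\setminus S$. For these~$k$ we always take $a_k=0$.

\begin{lemma}\label{lem:structure}
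Given $S$ and frozen data, there is a real polynomial $Q$ on $(\CC^2)^S\cong\RR^{4|S|}$, of degree at most two and affine in each of its $|S|$ arguments, such that
\[
G(b,\gamma)=Q\big((\E^{\I b_k/2},\E^{\I b_k})_{k\in S}\big).
\]
Moreover, with $r_k=r_k(\gamma_k)$, $\phi_k=\phi_k(\gamma_k)$ and a constant~$c$,
\begin{equation}\label{eq:Qdiag}
Q\big((0,u_k)_{k\in S}\big)=c+\sum_{k\in S}r_k\Real\big(\E^{-\I\phi_k}u_k\big),\qquad u\in\CC^S .
\end{equation}
\end{lemma}

\begin{proof}
In~\eqref{eq:expand}, the diagonal term of $k\in S$ is affine in $\E^{\I b_k}$ by~\eqref{eq:diag}. An off-diagonal term is real-bilinear in $(\E^{\I b_j/2},\E^{\I b_k/2})$ if $j,k\in S$, and real-linear in one of these variables if only one index lies in~$S$. All other terms are constant. This defines~$Q$. The non-constant off-diagonal terms vanish when all first coordinates are zero, which gives~\eqref{eq:Qdiag}.
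\end{proof}

\subsection{Random parameters}

\begin{definition}
A pair $(g_1,g_2)$ of complex functions on $\RR^d$ is \emph{admissible} if there is a random affine function $\ell(x)=b+a\cdot x$ with $\EE[\E^{\I\ell(x)/2}]=g_1(x)$ and $\EE[\E^{\I\ell(x)}]=g_2(x)$ for all~$x$.
\end{definition}

\begin{lemma}\label{lem:admissible}
The admissible pairs form a convex set. It contains the constant pairs $(\E^{\I b/2},\E^{\I b})$, $b\in\RR$, and all pairs with $\sqrt2\|g_1\|_{\Aa}+\|g_2\|_{\Aa}\leqslant1$.
\end{lemma}

\begin{proof}
Convexity follows by mixing laws, and $\ell\equiv b$ gives the constant pairs. Let $g\in\Aa$ have measure~$M$ and norm at most one. With probability $\|g\|_{\Aa}$, draw $\omega$ from $|M|/\|g\|_{\Aa}$ and let $\varphi$ be the argument of $\frac{\D M}{\D|M|}(\omega)$. Otherwise, take $\omega=0$ and $\varphi$ uniform on $\{0,\pi\}$. Then $\ell_0(x):=\varphi+\omega\cdot x$ satisfies $\EE[\E^{\I\ell_0(x)}]=g(x)$. If $e\in\{0,1\}$ is an independent fair bit, then
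\begin{equation}\label{eq:sign}
\ell:=\ell_0+2\pi e
\end{equation}
realises the pair $(0,g)$. Since $\cos\frac\pi4=\frac1{\sqrt2}$ and $\cos\frac\pi2=0$, the function $\ell:=2\ell_0+(-1)^e\frac\pi2$ realises $(g/\sqrt2,0)$. Every pair with $\sqrt2\|g_1\|_{\Aa}+\|g_2\|_{\Aa}\leqslant1$ is a convex combination of pairs of these two types.
\end{proof}

\begin{remark}
The shift in~\eqref{eq:sign} multiplies a block by a random sign. It does not affect~\eqref{eq:ideal}, and it cancels the interference between blocks in the mean. This is a form of twirling~\cite{WE}, except that the signs are drawn once and kept for all inputs and shots. The next lemma, a Hoeffding decomposition~\cite{Hoeffding}, shows that one draw suffices.
\end{remark}

\begin{lemma}\label{lem:variance}
Fix a non-empty $S$ and frozen data, and let $(b_k)_{k\in S}$ be independent random variables. Then $\Var G(b,\gamma)\leqslant10\,\tau(S)$. If $b_k=b_k'+2\pi e_k$, where the $e_k$ are fair bits and all the $b_k'$, $e_k$ are independent, then $\Var G(b,\gamma)\leqslant4\,\tau(S)$.
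\end{lemma}

\begin{proof}
Write $\tau=\tau(S)$ and give the space of matrices the real inner product $\langle A,A'\rangle:=\Real\Tr[A^\dagger A']$. Acting by left multiplication, $O$ is a symmetric contraction and the $P_k$ are mutually orthogonal projections. The matrix $\xi:=\Wg(b,\gamma)\sigma^{1/2}$ satisfies
\[
G=\langle\xi,O\xi\rangle,\qquad\|\xi\|=1,\qquad\|P_k\xi\|^2=p_k .
\]
Let $\bar\xi:=\EE[\xi]$ and $\zeta_k:=P_k(\xi-\bar\xi)$, so that $\xi=\bar\xi+\sum_{k\in S}\zeta_k$. The $\zeta_k$ are independent and centred, with $\EE\|\zeta_k\|^2\leqslant\tau$ and $\|\zeta_k\|^2\leqslant4\tau$. Put $v:=\sum_k\EE\|\zeta_k\|^2=1-\|\bar\xi\|^2$. Then $G=\langle\bar\xi,O\bar\xi\rangle+L+D+C$, where
\[
L:=2\sum_k\langle\zeta_k,O\bar\xi\rangle,\qquad D:=\sum_k\langle\zeta_k,O\zeta_k\rangle,\qquad C:=2\sum_{j<k}\langle\zeta_j,O\zeta_k\rangle ,
\]
and all sums run over~$S$. The term $\langle\zeta_j,O\zeta_k\rangle$ has mean zero when either of its two variables is integrated out. Hence the terms of~$C$ are uncorrelated with each other and with $L+D$. By independence, $\zeta_j=P_j\zeta_j$ and the Cauchy--Schwarz inequality,
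\begin{align*}
\Var L&\leqslant4\tau\sum_k\|P_kO\bar\xi\|^2\leqslant4\tau(1-v),\qquad\qquad
\Var D\leqslant\sum_k\EE\|\zeta_k\|^4\leqslant4\tau v,\\
\Var C&=2\sum_{j\neq k}\EE\langle\zeta_j,O\zeta_k\rangle^2\leqslant2\tau\sum_k\EE\sum_j\|P_jO\zeta_k\|^2\leqslant2\tau v .
\end{align*}
Therefore $\Var G\leqslant2\Var L+2\Var D+\Var C\leqslant10\tau$.

In the second case, $P_k\xi$ carries the factor $(-1)^{e_k}$. Thus $\zeta_k=P_k\xi$, so that $\|\zeta_k\|^2\leqslant\tau$ and $\Var D\leqslant\tau v$. Flipping all the bits changes the sign of~$L$ and preserves~$D$, so $L$ and $D$ are uncorrelated. It follows that $\Var G\leqslant4\tau(1-v)+3\tau v\leqslant4\tau$.
\end{proof}

\begin{proposition}\label{prop:sampling}
Fix a non-empty $S$ and frozen data. Let $(w_k)_{k\in S}$ be admissible pairs and let $f(x)=R\,Q((w_k(x))_{k\in S})$. Then $\|f-\ft\|_{L^2(\mu)}\leqslant R\sqrt{10\,\tau(S)}$ for some $\theta\in\Theta$. If $w_k=(0,g_k)$ with $\|g_k\|_{\Aa}\leqslant1$ for all~$k$, the bound improves to $2R\sqrt{\tau(S)}$.
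\end{proposition}

\begin{proof}
Draw the $(a_k,b_k)$, $k\in S$, independently so that $b_k+a_k\cdot x$ realises~$w_k$, using~\eqref{eq:sign} in the second case. Since $Q$ is affine in each argument, $\EE[\ft(x)]=f(x)$ for every~$x$. By Fubini's theorem,
\[
\EE\big\|f-\ft\big\|_{L^2(\mu)}^2=\int_{\RR^d}\Var\big(\ft(x)\big)\mu(\D x).
\]
Lemma~\ref{lem:variance} bounds the integrand, and some realisation of~$\theta$ does at least as well as the average.
\end{proof}

\section{Universal approximation without an error floor}\label{sec:upper}

\subsection{General CPTP noise}

We measure the noise by the values that the output can still reach. For $S\subseteq[n]$, let
\[
G^S(b,\gamma):=2^{-|S|}\sum_{e\in\{0,1\}^S}G(b+2\pi e,\gamma)
\]
be the output averaged over the signs of the blocks in~$S$, with $e$ extended by zero outside~$S$.

\begin{definition}\label{def:contrast}
The \emph{contrast} of $S$ is
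\[
\kappa(S):=\max\Big\{\min\big(G(b^+,\gamma),-G(b^-,\gamma)\big):\ \gamma\in[0,2\pi]^n,\ b^\pm\in\RR^n,\ b^+_k=b^-_k\text{ for }k\notin S\Big\}.
\]
The \emph{dephased contrast} $\kappa^\circ(S)$ is defined in the same way, with $G^S$ in place of~$G$.
\end{definition}

The maxima exist by continuity and periodicity, and $\kappa^\circ(S)\leqslant\kappa(S)$. Without noise, $\kappa^\circ([n])=\kappa([n])=1$ and $\tau([n])=1/n$.

\begin{theorem}[Universal approximation under general CPTP noise]\label{thm:main}
Let $\Psi_{\Vg},\Psi_{\Ug}$ be any CPTP maps, $S\subseteq[n]$ non-empty, $B,R>0$ and $f\in\Ff_B$.
\begin{enumerate}
\item[(i)] If $B\leqslant R\,\kappa^\circ(S)$, there exists $\theta\in\Theta$ with $\|f-\ft\|_{L^2(\mu)}\leqslant2R\sqrt{\tau(S)}$.
\item[(ii)] If $B\leqslant R\,\kappa(S)/50$, there exists $\theta\in\Theta$ with $\|f-\ft\|_{L^2(\mu)}\leqslant R\sqrt{10\,\tau(S)}$.
\end{enumerate}
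\end{theorem}

\begin{proof}
(i) Take frozen data attaining $\kappa^\circ(S)$. By Lemma~\ref{lem:structure}, $G^S=c+\sum_{k\in S}r_k\cos(b_k-\phi_k)$. Its range is $[c-r,c+r]$ with $r:=\sum_{k\in S}r_k$, so $\kappa^\circ(S)=r-|c|$. Thus $r>0$, and the real function $g:=(f/R-c)/r$ has $\|g\|_{\Aa}\leqslant(B/R+|c|)/r\leqslant1$. For $w_k:=(0,\E^{\I\phi_k}g)$, formula~\eqref{eq:Qdiag} gives $Q((w_k)_k)=c+rg=f/R$. Now apply Proposition~\ref{prop:sampling}.

(ii) Write $\kappa:=\kappa(S)>0$, and take frozen data and $b^\pm$ attaining it. The points $z^\pm:=(\E^{\I b_k^\pm/2},\E^{\I b_k^\pm})_{k\in S}$ satisfy $Q(z^+)\geqslant\kappa$ and $Q(z^-)\leqslant-\kappa$.

\emph{Step 1: a segment on which $Q$ changes sign.} The polynomial $s\mapsto Q(sz^+)$ has degree at most two, so Lagrange interpolation gives
\[
Q(z^+)=10\,Q(0)-24\,Q(z^+/6)+15\,Q(z^+/3).
\]
Hence there is $s\in\{0,\frac16,\frac13\}$ such that $y:=sz^+$ satisfies $|Q(y)|\geqslant\kappa/49$. Let $(\chi,z):=(1,z^+)$ if $Q(y)<0$, and $(\chi,z):=(-1,z^-)$ otherwise. The polynomial
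\[
H(t):=\chi\,Q\big(y+t(z-y)\big)
\]
has degree at most two, with $H(0)\leqslant-\kappa/49$ and $H(1)\geqslant\kappa$. It therefore has exactly one root $t_0$ in $(0,1)$, and $H(t_0+h)=A_1h+A_2h^2$ with $A_1>0$.

\emph{Step 2: two estimates.} Put $\rho:=\kappa/(25A_1)$. We claim that
\begin{equation}\label{eq:two}
2|A_2|\rho\leqslant\frac{49}{50}A_1\qquad\text{and}\qquad\rho\leqslant\frac{1-t_0}{5}.
\end{equation}
If $A_2>0$, then $-A_1^2/(4A_2)=\min_{\RR}H\leqslant-\kappa/49$. If $A_2<0$, then $A_1^2/(4|A_2|)=\max_{\RR}H\geqslant\kappa$. In all cases $4|A_2|\kappa\leqslant49A_1^2$, which is the first inequality. If the second failed, the first would give
\[
\kappa\leqslant H(1)\leqslant5A_1\rho+25|A_2|\rho^2\leqslant\tfrac{35}{2}A_1\rho=\tfrac{7}{10}\kappa,
\]
which is impossible.

\emph{Step 3: inversion in $\Aa_{\RR}$.} Let $g:=\chi f/R$, so that $\|g\|_{\Aa}\leqslant\kappa/50=A_1\rho/2$. Consider the map $h\mapsto(g-A_2h^2)/A_1$ on the closed ball of radius~$\rho$ in~$\Aa_{\RR}$. By~\eqref{eq:two}, its values have norm at most $\rho/2+|A_2|\rho^2/A_1\leqslant\rho$, and its Lipschitz constant is at most $2|A_2|\rho/A_1<1$. It thus has a fixed point~$h$, which satisfies
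\[
\|h\|_{\Aa}\leqslant\frac{1-t_0}{5}\qquad\text{and}\qquad H\big(t_0+h(x)\big)=g(x)\quad\text{for all }x\in\RR^d .
\]

\emph{Step 4: admissibility.} Define $w_k(x):=y_k+(t_0+h(x))(z_k-y_k)$. By Step~3, $Q((w_k(x))_k)=f(x)/R$. Since $y_k=sz_k^+$, we have the convex combination
\[
w_k=t_0\,z_k+(1-t_0)s\,z_k^++(1-t_0)(1-s)\,w_k',\qquad w_k':=\frac{h\,(z_k-y_k)}{(1-t_0)(1-s)} .
\]
Both coordinates of $z_k-y_k$ have modulus at most $1+s$, and $s\leqslant\frac13$. So both coordinates of $w_k'$ have $\Aa$-norm at most $\frac{1+s}{5(1-s)}\leqslant\frac25$. As $\frac25(\sqrt2+1)<1$, Lemma~\ref{lem:admissible} shows that $w_k'$, and then $w_k$, is admissible. Proposition~\ref{prop:sampling} completes the proof.
\end{proof}

\begin{remark}
Part~(ii) turns the ability to output the two values $\pm R\kappa$ into approximation of a whole ball of functions. It also applies when the entire signal comes from interference between blocks, a case that~(i) misses (Remark~\ref{rem:sharp}). Step~3 is an elementary instance of the Wiener--L\'evy principle of applying analytic functions inside a Fourier algebra.
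\end{remark}

\subsection{A fidelity threshold}

We now return to the quantity used in~\eqref{eq:old}. No assumption on the populations is needed, because heavily populated blocks are few and can be frozen.

\begin{theorem}[Universal approximation above squared fidelity one half]\label{thm:fidelity}
Let $\eta\in(0,1]$, and let $\Psi_{\Vg},\Psi_{\Ug}$ be CPTP maps with
\begin{equation}\label{eq:fid}
\Fid(\theta,x)\geqslant\frac{1+\eta}{2}\qquad\text{for all }\theta\in\Theta,\ x\in\RR^d .
\end{equation}
For any $0<B<\eta R$ and $f\in\Ff_B$, there exists $\theta\in\Theta$ such that
\begin{equation}\label{eq:new}
\big\|f-\ft\big\|_{L^2(\mu)}\leqslant\frac{2\sqrt2\,R}{(\eta-B/R)\sqrt n}.
\end{equation}
For $R=2B/\eta$, the right-hand side equals $8\sqrt2\,\eta^{-2}B/\sqrt n$.
\end{theorem}

\begin{proof}
Let $\varepsilon:=\frac12(\eta-B/R)^2\in(0,\frac12)$ and $S:=\{k\in[n]:p_k\leqslant1/(\varepsilon n)\}$. The populations sum to at most one, so $|S|\geqslant(1-\varepsilon)n$. For $k\in S$ set $\gamma_k=0$, $b_k^+=0$ and $b_k^-=\pi$. For $k\notin S$ set $\gamma_k=\pi/2$ and $b_k^\pm=0$.

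Fix $e\in\{0,1\}^S$. Let $\ket{\psi_2}$ and $\widetilde\rho_2$ be the ideal and noisy states for the phases $b^++2\pi e$, the angles~$\gamma$ and $a_k=0$. By~\eqref{eq:ideal}, $\langle\psi_2|\Pi|\psi_2\rangle=\frac12(1-|S|/n)\leqslant\varepsilon/2$. Let $\ket{\psi'}$ be the normalisation of $(\Ig-\Pi)\ket{\psi_2}$. The operator norm of $\proj{\psi_2}-\proj{\psi'}$ is $(1-|\langle\psi_2|\psi'\rangle|^2)^{1/2}\leqslant\sqrt{\varepsilon/2}$. Hence
\[
\Tr\big[(\Ig-\Pi)\widetilde\rho_2\big]\geqslant\langle\psi'|\widetilde\rho_2|\psi'\rangle\geqslant\frac{1+\eta}{2}-\sqrt{\frac\varepsilon2},
\]
that is, $G(b^++2\pi e,\gamma)\geqslant\eta-\sqrt{2\varepsilon}=B/R$. Exchanging $\Pi$ and $\Ig-\Pi$ gives $G(b^-+2\pi e,\gamma)\leqslant-B/R$ in the same way. Averaging over~$e$ shows that $\kappa^\circ(S)\geqslant B/R$. Theorem~\ref{thm:main}(i), with $\tau(S)\leqslant1/(\varepsilon n)$, yields~\eqref{eq:new}.
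\end{proof}

\begin{corollary}[The exact floor]\label{cor:floor}
Let $B,R>0$ and $\eta\in(0,1]$. With the supremum taken over all noise satisfying~\eqref{eq:fid},
\[
\lim_{n\to\infty}\sup_{\Psi_{\Vg},\Psi_{\Ug}}\Err(B,R)=(B-\eta R)_+ .
\]
Moreover, for every~$n$ there is noise with $\Fid\geqslant\frac12$ everywhere whose output is identically zero.
\end{corollary}

\begin{proof}
Let $f\in\Ff_B$ and $0<B'<\min(B,\eta R)$. The function $(B'/B)f$ lies in $\Ff_{B'}$ and is uniformly within $B-B'$ of~$f$. By Theorem~\ref{thm:fidelity}, the upper limit is at most $B-B'$, and we let $B'$ increase to $\min(B,\eta R)$.

Conversely, let $\Psi_{\Vg}$ be the identity, and let $\Psi_{\Ug}$ flip one target qubit with probability $(1-\eta)/2$. Then~\eqref{eq:fid} holds and $\ft=\eta f^R_{n,\theta}$, so $|\ft|\leqslant\eta R$. The target $B\E^{-|x|^2}\in\Ff_B$ and $\mu=\delta_0$ give $\Err\geqslant B-\eta R$. The same channel with $\eta=0$ proves the last assertion.
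\end{proof}

\begin{remark}[Comparison with~\eqref{eq:old}]
Write $\Fid_0:=(1+\eta)/2$ and let $B\leqslant R$. Under~\eqref{eq:fid}, the bound~\eqref{eq:old} leaves the floor $2R\sqrt{1-\Fid_0}$. The true floor is at most $2R(1-\Fid_0)$, and it is zero once $R\geqslant B/\eta$. For $\Fid_0=0.9$, the bound~\eqref{eq:old} with $R=B$ is about $B/\sqrt n+0.63B$, while~\eqref{eq:new} with $R=2.5B$ is about $17.7B/\sqrt n$. Since $\bigcup_B\Ff_B$ is dense in $L^2(\mu)$, any sequence of noisy circuits satisfying~\eqref{eq:fid} with a fixed~$\eta$ is universal in~$L^2(\mu)$.
\end{remark}

\begin{remark}[What must be known about the noise]
In the proof of Theorem~\ref{thm:fidelity}, put $G_\pm:=G^S(b^\pm,\gamma)$. For real~$g$, formula~\eqref{eq:Qdiag} gives $Q((0,g)_k)=\frac12(G_++G_-)+\frac12(G_+-G_-)g$. We may therefore use the pair $(0,g)$ in every block of~$S$, with $g=(2f/R-G_+-G_-)/(G_+-G_-)$. This function has $\Aa$-norm at most one because $\pm G_\pm\geqslant B/R$. The law of the parameters then depends on the noise only through~$S$ and the two numbers~$G_\pm$.
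\end{remark}

\section{Lower bounds and exact rates}\label{sec:lower}

\subsection{Lower bounds for general noise}

In the definitions of $\Err$ and $\Errb$ we may replace $\Ff_B$ by its closure in $L^2(\mu)$. This closure contains every $g\in\Aa_{\RR}$ with $\|g\|_{\Aa}\leqslant B$, since $g(x)\E^{-\varepsilon|x|^2}$ belongs to~$\Ff_B$. It also contains $B\mathbf 1_{\{0\}}$, the limit of $B\E^{-|x|^2/\varepsilon}\in\Ff_B$ as $\varepsilon\to0$.

Let $\nu$ be the probability measure on~$\RR$ with density $(1-\cos t)/(\pi t^2)$. We identify $\RR$ with the first coordinate axis of~$\RR^d$. The following identity is the one behind Gallagher's lemma~\cite[Lemma~1]{Gallagher}.

\begin{lemma}\label{lem:fejer}
For $s\in[0,1)$, let $\mathcal P_s$ be the partition of $\RR$ into the cells $[s+l,s+l+1)$, $l\in\ZZ$. For any finite sum $g(t)=\sum_jg_j\E^{\I\omega_jt}$ with real frequencies~$\omega_j$,
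\[
\int_{\RR}|g|^2\D\nu=\int_0^1\sum_{C\in\mathcal P_s}\Big|\sum_{j:\,\omega_j\in C}g_j\Big|^2\D s .
\]
\end{lemma}

\begin{proof}
The characteristic function of~$\nu$ at $\omega_i-\omega_j$ is $(1-|\omega_i-\omega_j|)_+$. This is also the measure of the set of~$s$ for which $\omega_i$ and $\omega_j$ share a cell. Now expand both squares.
\end{proof}

\begin{theorem}\label{thm:lower}
For any CPTP noise, $n\in\NN$ and $B,R>0$,
\[
\Err(B,R)\geqslant\frac{\big(B-R\,\kappa([n])\big)_+}{\sqrt2}
\qquad\text{and}\qquad
\Errb(B,R)\geqslant\frac{B}{\sqrt{8n}} .
\]
\end{theorem}

\begin{proof}
For the first bound, take the target $B\cos(\pi x_1)$ and $\mu$ uniform on the points $0$ and $1$ of the first axis. The target takes the values $B$ and $-B$ there. By Definition~\ref{def:contrast}, $\min(\ft(0),-\ft(1))\leqslant R\kappa([n])$ for every~$\theta$, so the error at one of the two points is at least $B-R\kappa([n])$.

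For the second bound, take $\mu=\nu$. Let $\mathcal V:=\{v\in\ZZ^n:\sum_k|v_k|\leqslant2\}$, and let $\mathbf a\in\RR^n$ collect the first coordinates of the~$a_k$. By Lemma~\ref{lem:structure}, the restriction of $\ft+\beta$ to the first axis is an exponential sum with frequencies in the symmetric set $\Omega(\mathbf a):=\{v\cdot\mathbf a/2:v\in\mathcal V\}$.

For $I\subseteq[2n]$ with $|I|=n+1$ and $(v^i)_{i\in I}\in\mathcal V^I$, the set
\[
\big\{\omega\in\RR^{2n}:\text{ there is }\mathbf a\in\RR^n\text{ with }\omega_i=v^i\cdot\mathbf a/2\text{ for all }i\in I\big\}
\]
is a linear subspace of dimension at most $2n-1$. There are finitely many such subspaces, so some $\omega$ with distinct positive coordinates lies in none of them. After multiplying $\omega$ by a large constant, its $\ell^\infty$ distance to each subspace is at least one, and the numbers $\pm\omega_i$ are at least one apart. Then, for every~$\mathbf a$, at most $n$ of the $\omega_i$ are at distance less than one from $\Omega(\mathbf a)$.

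Take the target $\frac{B}{2n}\sum_{i\in[2n]}\cos(\omega_ix_1)$. In its difference with $\ft+\beta$, at least $2n$ of the frequencies $\pm\omega_i$ are alone in their cell for every~$s$, and each has coefficient $B/(4n)$. By Lemma~\ref{lem:fejer}, the squared error is at least $2n\,(B/(4n))^2=B^2/(8n)$.
\end{proof}

Lower bounds for classical cosine networks are proved by Siegel and Xu~\cite[Section~4]{SX}. The noisy output can contain of the order of $n^2$ frequencies, which is why the proof uses their linear dependence.

\begin{corollary}
Let $n$ be a power of two, $\Psi_{\Vg}$ any mixture of Pauli errors and $\Psi_{\Ug}$ any CPTP map. Write $\kappa:=\kappa([n])$. If $B\leqslant R\kappa/50$, then $B/\sqrt{8n}\leqslant\Err(B,R)\leqslant R\sqrt{10/n}$. If $B>R\kappa$, then $\Err(B,R)\geqslant(B-R\kappa)/\sqrt2$.
\end{corollary}

\begin{proof}
A Pauli string permutes the blocks, so $p_k=1/n$ for all~$k$. Apply Theorems~\ref{thm:main}(ii) and~\ref{thm:lower}.
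\end{proof}

\begin{remark}[The order $R\sqrt\tau$ is optimal]\label{rem:sharp}
Let $n\geqslant2$, $S=\{1,\dots,n-1\}$ and $0<\tau\leqslant1/(2n)$. Put $\delta:=(n-1)\tau$ and $\ket u:=(n-1)^{-1/2}\sum_{k\in S}\ket{4k}$. Let $\sigma$ be the pure state $\sqrt{1-\delta}\,\ket0+\sqrt\delta\,\ket u$, and let $O:=|0\rangle\langle u|+|u\rangle\langle0|$. These arise from the channel $\Psi_{\Vg}$ with constant output~$\sigma$ and from
\[
\Psi_{\Ug}(\rho)=\tfrac12\Tr[(\Ig+O)\rho]\,\proj0+\tfrac12\Tr[(\Ig-O)\rho]\,\proj1 .
\]
With $d_k:=\cos(b_k/2)\cos(\gamma_k/2)$, we find $G=\frac{2\sqrt{\delta(1-\delta)}}{n-1}\,d_0\sum_{k\in S}d_k$. Thus $\tau(S)=\tau$, $\kappa^\circ(S)=0$ and $\kappa(S)=2\sqrt{\delta(1-\delta)}\geqslant\sqrt{n\tau}$. For $B=R\kappa(S)/50$, Theorem~\ref{thm:lower} gives $\Err\geqslant R\sqrt\tau/142$, which matches Theorem~\ref{thm:main}(ii) up to an absolute constant.
\end{remark}

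\subsection{Noise without interference between blocks}

\begin{definition}
The noise is \emph{block-additive} if the second sum in~\eqref{eq:expand} vanishes identically, so that
\[
G(b,\gamma)=c(\gamma)+\sum_{k\in[n]}r_k(\gamma_k)\cos\big(b_k-\phi_k(\gamma_k)\big).
\]
In this case we set $\bar r_k:=\max r_k$ and
\[
\mathfrak M:=\min\bigg\{\Big(B-\sum_{k\in[n]}t_k\Big)_+^2+\sum_{k\in[n]}t_k^2\ :\ 0\leqslant t_k\leqslant R\bar r_k\bigg\}.
\]
\end{definition}

The noise is block-additive whenever $O$ or $\sigma$ commutes with every~$P_k$. The number~$\mathfrak M$ accounts for the floor and the rate together.

\begin{theorem}\label{thm:additive}
Let the noise be block-additive.
\begin{enumerate}
\item[(i)] For any $S\subseteq[n]$ and $\gamma\in[0,2\pi]^n$, with $t_k:=R\,r_k(\gamma_k)$,
\[
\Errb(B,R)^2\leqslant\Big(B-\sum_{k\in S}t_k\Big)_+^2+\sum_{k\in S}t_k^2 .
\]
The same bound holds for $\Err(B,R)^2$ if $|c(\gamma)|\leqslant\sum_{k\in[n]\setminus S}r_k(\gamma_k)$.
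\item[(ii)] We have $\Errb(B,R)\geqslant\frac12\sqrt{\mathfrak M}$.
\end{enumerate}
In particular, if every function $r_k$ has a zero, then $\frac12\sqrt{\mathfrak M}\leqslant\Errb(B,R)\leqslant\sqrt{\mathfrak M}$.
\end{theorem}

\begin{proof}
(i) Let $f\in\Ff_B$, $T:=\sum_{k\in S}t_k$ and $g:=f/\max(B,T)$. Freeze the blocks outside~$S$, and draw those in~$S$ independently from the pairs $(0,\E^{\I\phi_k}g)$. The mean output is $Tg$ plus the constant $Rc(\gamma)+R\sum_{k\notin S}r_k\cos(b_k-\phi_k)$. This constant is cancelled by~$\beta$ or, under the extra hypothesis, by the frozen phases. At each point, $|f-Tg|\leqslant(B-T)_+$ and the variance of the output is at most $\sum_{k\in S}t_k^2$. We conclude by averaging, as in Proposition~\ref{prop:sampling}.

(ii) Take $\mu=\frac12\delta_0+\frac12\nu$ and the target $B\mathbf 1_{\{0\}}$. On the first axis, $g:=\ft+\beta$ has the form $\sum_jg_j\E^{\I\omega_jt}$. Here $j$ runs over one index~$*$ for the constant term and two indices $(k,\pm)$ for each block, with $|g_{k,\pm}|\leqslant R\bar r_k/2$. Write $g_C:=\sum_{j:\,\omega_j\in C}g_j$. By Lemma~\ref{lem:fejer}, the squared error equals
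\begin{equation}\label{eq:sqerr}
\frac12\int_0^1\Big[\big(B-g(0)\big)^2+\sum_{C\in\mathcal P_s}|g_C|^2\Big]\D s .
\end{equation}
Fix~$s$. By the triangle inequality there are $u_j\in[0,|g_j|]$ with $\sum_{j:\,\omega_j\in C}u_j=|g_C|$ for every cell~$C$. Then $g(0)\leqslant\sum_ju_j$ and $\sum_ju_j^2\leqslant\sum_C|g_C|^2$. Put $t_k:=u_{k,+}+u_{k,-}\in[0,R\bar r_k]$. The integrand in~\eqref{eq:sqerr} is at least
\[
\Big(B-\sum_kt_k-u_*\Big)_+^2+u_*^2+\frac12\sum_kt_k^2\geqslant\frac12\Big(B-\sum_kt_k\Big)_+^2+\frac12\sum_kt_k^2\geqslant\frac{\mathfrak M}{2},
\]
which proves~(ii).

If $r_k$ has a zero, its range is $[0,\bar r_k]$ by continuity. The last claim then follows from~(i) with $S=[n]$.
\end{proof}

\subsection{Depolarising noise with readout error}

Let $\Psi_{\Vg}$ and $\Psi_{\Ug}$ be global depolarising channels with parameters $\lambda_{\Vg},\lambda_{\Ug}\in[0,1]$, and let each target bit be flipped independently at readout with probability~$\mathfrak p$. Set
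\[
\alpha:=(1-\lambda_{\Vg})(1-\lambda_{\Ug}),\qquad\bar\alpha:=(1-2\mathfrak p)^2\alpha,\qquad c:=(1-\alpha)\Big(1-\frac{4n}{2^{\nf}}\Big).
\]
By~\cite[Corollary~3.25]{GJM}, the measured output is $\bar\alpha f^R_{n,\theta}+Rc$.

\begin{corollary}\label{cor:depol}
Let $\delta:=(B+Rc-R\bar\alpha)_+$. For every $n\in\NN$,
\[
\delta\leqslant\Err(B,R)\leqslant\left(\delta^2+\frac{\min(B+Rc,R\bar\alpha)^2}{n}\right)^{1/2}.
\]
\end{corollary}

\begin{proof}
The output is at least $Rc-R\bar\alpha$, so the target $-B\E^{-|x|^2}$ and $\mu=\delta_0$ give the lower bound. For the upper bound, let $T:=\min(B+Rc,R\bar\alpha)$ and $g:=(f-Rc)/(B+Rc)$, so that $\|g\|_{\Aa}\leqslant1$. Choose $\gamma_k$ with $R\bar\alpha\cos\gamma_k=T$, and draw all blocks independently from the pair $(0,g)$. The output has mean $Rc+Tg=f-\delta g$ and variance at most $T^2/n$. Averaging gives the claim.
\end{proof}

Thus $\delta$ replaces the systematic, offset and readout terms of~\cite[Proposition~3.24]{GJM}, and no smaller term is valid for the whole class. The case $c=\delta=0$ of the upper bound is~\cite[Corollary~3.26]{GJM}.

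\subsection{Independent single-qubit noise and amplitude damping}

Let $n=2^m$, and let $\Psi_{\Vg}=\Lambda_{\Vg}^{\otimes\nf}$ and $\Psi_{\Ug}=\Lambda_{\Ug}^{\otimes\nf}$ for fixed single-qubit channels $\Lambda_{\Vg},\Lambda_{\Ug}$. Here $\ket{\psi_1}=\ket+^{\otimes m}\ket{00}$ and $\Ig-2\Pi=\Ig\otimes\Zg\otimes\Zg$. Put
\[
q:=\langle0|\Lambda_{\Vg}(\proj+)|0\rangle,\qquad\sigma':=\Lambda_{\Vg}(\proj0),\qquad\Zg':=\Lambda_{\Ug}^*(\Zg).
\]
Then $O=\Ig\otimes\Zg'\otimes\Zg'$, so the noise is block-additive. With $|k|$ the Hamming weight of~$k$,
\[
G(b,\gamma)=\sum_{k\in[n]}p_k\,u(b_k)\,w(\gamma_k),\qquad p_k=q^{m-|k|}(1-q)^{|k|},
\]
where
\[
u(b):=\Tr\big[\Zg'\E^{\I b\Xg/2}\sigma'\E^{-\I b\Xg/2}\big]=u_0+u_1\cos(b-\phi),\qquad
w(\gamma):=\Tr\big[\Zg'\E^{-\I\gamma\Yg/2}\sigma'\E^{\I\gamma\Yg/2}\big],
\]
and $u_1\geqslant0$. Set $\bar w:=\max|w|$ and $\bar r:=u_1\bar w$, so that $\bar r_k=\bar rp_k$. Let $\mathcal N$ be the standard Gaussian distribution function, and let
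\[
\mathfrak h(q):=-q\log_2q-(1-q)\log_2(1-q),\qquad\mathfrak s(q):=\sqrt{q(1-q)}\,\Big|\log_2\frac{q}{1-q}\Big| .
\]

\begin{theorem}[Exact order under single-qubit noise]\label{thm:local}
Assume $q\in(0,1)\setminus\{\frac12\}$ and $0<B<R\bar r$, and let $z:=\mathcal N^{-1}(B/(R\bar r))$. As $n=2^m\to\infty$,
\begin{equation}\label{eq:local}
\Errb(B,R)\asymp n^{-\mathfrak h(q)/2}\;2^{z\,\mathfrak s(q)\sqrt m/2}\;m^{-1/4},
\end{equation}
with constants depending only on $B$, $R$ and the two single-qubit channels. If $B<R(u_1-|u_0|)\bar w$, then $\Err(B,R)$ has the same order. If instead $q=\frac12$ and $0<B\leqslant R\bar r$, then $\Errb(B,R)\asymp n^{-1/2}$.
\end{theorem}

\begin{proof}
Take every $\gamma_k$ equal to a maximiser of~$|w|$, so that $r_k(\gamma_k)=\bar rp_k$ and $|c(\gamma)|=|u_0|\bar w$. The case $q=\frac12$ follows from Theorem~\ref{thm:additive}(i) with $S=[n]$ and Theorem~\ref{thm:lower}.

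Otherwise, after relabelling the blocks, we may assume $q>\frac12$. Let $\varrho:=(1-q)/q<1$ and $\pi_j:=q^m\varrho^j$, so that $p_k=\pi_{|k|}$. Let $J$ be binomial with parameters $(m,1-q)$, so that $\PP(J=j)=\binom mj\pi_j$. Let $j_*$ be the largest integer with $\PP(J\geqslant j_*)\geqslant B/(R\bar r)$. By the Berry--Esseen theorem~\cite[Vol.~II, XVI.5]{Feller}, uniformly in~$j$,
\[
\PP(J\geqslant j)=\mathcal N\bigg(\frac{m(1-q)-j}{\sqrt{mq(1-q)}}\bigg)+\Oo(m^{-1/2}).
\]
Applying this at $j_*$ and $j_*+1$ gives $j_*=m(1-q)-z\sqrt{mq(1-q)}+\Oo(1)$, and hence
\[
\log_2\pi_{j_*}=-m\,\mathfrak h(q)+z\,\mathfrak s(q)\sqrt m+\Oo(1).
\]
It remains to show that the squared error is of order $\pi_{j_*}/\sqrt m$. By the de Moivre--Laplace theorem~\cite[Vol.~I, VII.3]{Feller},
\begin{equation}\label{eq:llt}
\max_j\PP(J=j)=\Oo(m^{-1/2})\qquad\text{and}\qquad\PP(J=j_*+1)\asymp m^{-1/2}.
\end{equation}

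\emph{Upper bound.} Let $S:=\{k:|k|\geqslant j_*\}$. Then $\sum_{k\in S}R\bar rp_k\geqslant B$, so Theorem~\ref{thm:additive}(i) and~\eqref{eq:llt} give
\[
\Errb(B,R)^2\leqslant(R\bar r)^2\sum_{j\geqslant j_*}\PP(J=j)\,\pi_j\leqslant(R\bar r)^2\,\frac{\pi_{j_*}}{1-\varrho}\,\max_j\PP(J=j)=\Oo\Big(\frac{\pi_{j_*}}{\sqrt m}\Big).
\]
Moreover $\sum_{k\notin S}\bar rp_k=\bar r\,\PP(J<j_*)\to\bar r-B/R$. If $B<R(u_1-|u_0|)\bar w$, this limit exceeds $|c(\gamma)|$, and the bound also holds for $\Err$ when $m$ is large.

\emph{Lower bound.} Let $0\leqslant t_k\leqslant R\bar rp_k$. By the maximality of~$j_*$,
\[
\sum_{|k|\geqslant j_*+2}t_k\leqslant R\bar r\,\PP(J\geqslant j_*+2)<B-R\bar r\,\PP(J=j_*+1).
\]
Consequently $(B-\sum_kt_k)_++\sum_{|k|\leqslant j_*+1}t_k\geqslant R\bar r\,\PP(J=j_*+1)$. The number of blocks with $|k|\leqslant j_*+1$ is
\[
N=\sum_{j\leqslant j_*+1}\frac{\PP(J=j)}{\pi_j}\leqslant\frac{\max_j\PP(J=j)}{(1-\varrho)\,\pi_{j_*+1}}=\Oo\Big(\frac{1}{\pi_{j_*}\sqrt m}\Big).
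\]
The Cauchy--Schwarz inequality gives $\mathfrak M\geqslant(R\bar r\,\PP(J=j_*+1))^2/(N+1)$. Since $N+1\leqslant2N$, it follows from~\eqref{eq:llt} that $\mathfrak M$ is at least a positive constant times $\pi_{j_*}/\sqrt m$. Theorem~\ref{thm:additive}(ii) and $\Err\geqslant\Errb$ finish the proof.
\end{proof}

\begin{corollary}[Amplitude damping]\label{cor:damping}
Let $\Lambda_{\Vg}=\Lambda_{\Ug}$ be amplitude damping of strength $\lambda\in(0,1)$, with Kraus operators $\proj0+\sqrt{1-\lambda}\,\proj1$ and $\sqrt\lambda\,|0\rangle\langle1|$. If $0<B<(1-\lambda)R$, then
\[
\Errb(B,R)=n^{-\frac12\mathfrak h\left(\frac{1+\lambda}{2}\right)+o(1)} .
\]
The same holds for $\Err(B,R)$ if $B<(1-2\lambda)R$.
\end{corollary}

\begin{proof}
Here $q=(1+\lambda)/2$, $\sigma'=\proj0$ and $\Zg'=\lambda\Ig+(1-\lambda)\Zg$. Hence $u_0=\lambda$, $u_1=1-\lambda$ and $\bar w=1$, and Theorem~\ref{thm:local} applies.
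\end{proof}

\begin{remark}
The loss in the exponent comes from the control qubits: damping concentrates their population on about $n^{\mathfrak h(q)}$ blocks. If both channels are replaced by their Pauli twirls, then $q=\frac12$ and $\bar r=(1-\lambda)^4$. Twirling thus shrinks the range, as was observed for other circuits in~\cite{RSG}, but it restores the exponent~$1/2$ within the smaller range.
\end{remark}

\section{Conclusion and outlook}

In the noise model of~\cite{GJM}, the contrast controls how large a ball of Fourier-integrable functions can be approximated, and the populations of the blocks control the rate. A squared fidelity bounded away from $1/2$ from above guarantees the optimal rate $n^{-1/2}$, with no floor once $R$ exceeds $L^1[\widehat f]/\eta$. Amplitude damping also preserves universality, but at a fixed output scale it changes the exponent.

We leave three problems open. The first is the optimal dependence on~$\eta$ in Theorem~\ref{thm:fidelity}. The second is a two-sided formula like that of Theorem~\ref{thm:additive} for noise with interference between blocks. The third is general noise between the elementary gates of~$\Ug$, for which the output is no longer quadratic in the blocks and Lemma~\ref{lem:structure} does not apply.

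\end{document}
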